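\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{pgfplots}
\pgfplotsset{compat=1.15}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{The Geometric Mean Separates Strong Log-Concavity\\ from Log-Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, matrix-free proof of Gotovos's theorem that a strongly log-concave distribution need not be log-submodular.
\end{abstract}

\section{Introduction}
Let $p$ be a probability distribution on the subsets of $V=\{1,\ldots,n\}$.
Its generating polynomial is
\begin{align*}
g_p(x_1,\ldots,x_n)=\sum_{S\subseteq V}p(S)\prod_{i\in S}x_i .
\end{align*}
The two properties below are unaffected by positive constant factors, so we leave out normalizing constants.
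As usual, the zero polynomial counts as log-concave.

\begin{definition}[\citealp{gurvits09}]
A polynomial with nonnegative coefficients is strongly log-concave if it and its partial derivatives of all orders are log-concave on $\mathbb{R}_{>0}^n$.
\end{definition}

\begin{definition}
We say that $p$, and likewise $g_p$, is log-submodular if
\begin{align*}
p(S)\,p(T)\geq p(S\cup T)\,p(S\cap T)\qquad\text{for all } S,T\subseteq V.
\end{align*}
\end{definition}

\citet{gotovos19} showed that the first property does not imply the second, refuting a conjecture of \citet{robinson19}.
That proof uses three variables and rests on the diagonal dominance of a $3\times3$ Hessian.
The shortest earlier route we know uses two variables: for nonnegative coefficients, $a+bx+cy+dxy$ is log-concave exactly when $ad\leq 2bc$.
This criterion is stated by \citet[Lemma~1.2]{abdolazimi23}, who attribute it to \citet{anari18}.
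To verify it directly, one computes the $2\times2$ Hessian of the logarithm and checks the sign of its determinant throughout the quadrant.

Our example is not new.
It is a boundary case of this criterion, and a dehomogenized limit of the polynomials that \citet{branden20} use to show that their Rayleigh constant is optimal.
What we contribute is the proof, which needs no Hessian, no semidefiniteness test and none of the results above.
It applies to the geometric mean the textbook rule that an increasing concave function of a concave function is concave \citep[Section~3.2.4]{boyd04}.
Section~\ref{sec:counter} contains the whole proof.
Section~\ref{sec:illus} shows that the same argument covers Gotovos's own polynomial.

\section{Counterexample}\label{sec:counter}
On $V=\{1,2\}$, give probability $2/5$ to the empty set and $1/5$ to each other subset.
Up to the factor $1/5$, the generating polynomial is
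\begin{align}
g(x,y)=2+x+y+xy=1+(1+x)(1+y). \label{eq:g}
\end{align}

\begin{proposition}
Log-submodularity fails for the polynomial \eqref{eq:g}.
\end{proposition}

\begin{proof}
With $S=\{1\}$ and $T=\{2\}$, it would require $1\cdot1\geq1\cdot2$.
\end{proof}

\begin{proposition}\label{prop:slc}
Strong log-concavity holds for the polynomial \eqref{eq:g}.
\end{proposition}

\begin{proof}
For $x,y>0$ we have $\log g=\log(1+m^2)$, where $m=\sqrt{(1+x)(1+y)}>1$.
The geometric mean $m$ is concave: by the AM--GM inequality, it is the minimum over $s>0$ of the affine functions $\frac12\big(s(1+x)+(1+y)/s\big)$.
The function $\log(1+t^2)$ is increasing and concave for $t\geq1$, since its derivative $2/(t+1/t)$ is positive and decreasing there.
Hence the composition $\log g$ is concave.

Each partial derivative of $g$ of positive order is $1+x$, $1+y$, $1$ or $0$, and all of these are log-concave.
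\end{proof}

This proves the theorem on the smallest possible ground set, since for $n=1$ any two subsets are nested.
Regarding $g$ as a polynomial in more variables gives a counterexample for every $n\geq2$.

\section{Illustration}\label{sec:illus}
The example of \citet{gotovos19} is the member $b=c=3$ of the family
\begin{align}
h(x,y,z)=4+b(x+y+z)+c(xy+xz+yz),\qquad b,c\geq0. \label{eq:h}
\end{align}
That paper approximates by simulation the parameter regions in which the two properties hold.
The argument of Proposition~\ref{prop:slc} lets us find them exactly; they are drawn in Figure~\ref{fig:regions}.

\begin{proposition}\label{prop:family}
The polynomial \eqref{eq:h} is log-submodular if and only if $c\leq b^2/4$, and strongly log-concave if and only if $c\leq 3b^2/8$.
In particular, $b=c=3$ gives a counterexample.
\end{proposition}

\begin{proof}
The log-submodular inequality is automatic when $S$ and $T$ are nested or $S\cup T=\{1,2,3\}$.
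Otherwise $S$ and $T$ are distinct singletons, and it reads $b^2\geq4c$.

The derivatives of $h$ of positive order are affine with nonnegative coefficients, hence log-concave, and the same is true of $h$ when $c=0$.
So we only have to decide when $h$ itself is log-concave for $c>0$.

Suppose that $0<c\leq3b^2/8$.
For $x,y,z>0$, put $(u,v,w)=(b+2cx,\,b+2cy,\,b+2cz)$.
Then
\begin{align*}
4c\,h=k+m^2,\qquad\text{where}\quad k=16c-3b^2\leq3b^2,\quad m=\sqrt{uv+uw+vw}>\sqrt3\,b.
\end{align*}
The function $m$ is concave.
This is a case of a classical result of \citet{marcus57}, and can be seen directly: for $t\geq0$, the inequality $t\leq m$ is equivalent to the convex constraint
\begin{align*}
\big\|(u,v,w,\sqrt2\,t)\big\|_2\leq u+v+w.
\end{align*}
For $t\geq\sqrt3\,b$ we have $k+t^2\geq16c>0$, and $\log(k+t^2)$ is increasing with second derivative $2(k-t^2)/(k+t^2)^2\leq0$.
By composition, $\log h$ is concave.

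Conversely, if $h$ is log-concave, then so is $q(t)=h(t,t,t)=4+3bt+3ct^2$ for $t>0$.
Letting $t\to0$ in $q\,q''\leq(q')^2$ gives $24c\leq9b^2$.
\end{proof}

\begin{figure}[tb]
\centering
\begin{tikzpicture}
\begin{axis}[
  width=3.4in, height=3.4in,
  xmin=0, xmax=4, ymin=0, ymax=4,
  xtick={0,1,2,3,4}, ytick={0,1,2,3,4},
  xlabel={$b$}, ylabel={$c$},
  axis on top,
  legend pos=north west,
  legend cell align=left,
  legend style={font=\footnotesize}
]
\addplot[domain=0:4, samples=80, draw=black, fill=black!15, area legend] {3*x^2/8} \closedcycle;
\addlegendentry{counterexamples}
\addplot[domain=0:4, samples=80, draw=black, fill=black!50, area legend] {x^2/4} \closedcycle;
\addlegendentry{both properties}
\addplot[only marks, mark=*, mark size=1.5pt, forget plot] coordinates {(3,3)};
\end{axis}
\end{tikzpicture}
\caption{The regions of Proposition~\ref{prop:family}.
The counterexamples in the family \eqref{eq:h} fill the band $b^2/4<c\leq3b^2/8$.
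The dot is Gotovos's example.}
\label{fig:regions}
\end{figure}

\end{document}
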